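\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mttf}{\mathrm{MTTF}}
\newcommand{\PT}{P_{\mathrm{T}}}
\newcommand{\pf}{\noindent\textit{Proof}: }
\newcommand{\done}{\hfill$\square$\medskip}

\title{\LARGE\bf CLEAR: Crash-free Learning by Error Amplification and Recovery,\\ and the Optimal Growth of Time to Failure in Recoverable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that imitates a planner from raw observations is often judged by its mean time to failure (MTTF). Standard imitation guarantees yield an MTTF that is at best linear in the training time $N$. We determine the optimal worst-case growth rate for reactive policies in recoverable systems, with no bound on the total number of states and no model of the sensor. We assume finitely many actions, a lower bound on nonzero transition probabilities, and observations that depend only on the current state. The planner returns with certainty to a finite nominal set, each mistake delays it by at most $\delta$ steps, and crashes lie a logarithmic margin away. If a finite policy class contains a policy with error at most $\eta\in(0,1/\delta)$ at every state, the optimal MTTF is $N^\alpha$ up to logarithmic factors, for an explicit $\alpha>1$. If $\eta=0$, it is $\exp(\Theta(\log^2N))$, and we find the leading constant. Both rates are attained on one trajectory with no resets and no crashes. The optimal teacher makes mistakes on purpose, and for $\eta>0$ it copies some of them from the learner. We also prove that teachers which execute only the actions of the planner or the policy class are limited to linear growth. For $\eta>0$ and at least five actions, teachers which ignore the observations also miss the optimal exponent.
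\end{abstract}

\section{Introduction}

A planner with access to the true state can teach a policy that sees only camera images. Kahn et al.~\cite{plato} developed this idea into PLATO, whose teacher adapts to the learner while keeping the vehicle safe, so that training can run continuously without resets. They measure success by two quantities: the number of crashes during training, and the mean time to failure (MTTF) of the learned policy. Their analysis bounds expected cost. It leaves open the question that these two quantities pose: after $N$ steps of crash-free training, how long can the policy be expected to fly?

The usual theory gives a discouraging answer. Its error bounds decay at best like $1/N$~\cite{dagger,rajaraman,foster}, which translates into an MTTF proportional to $N$. The same barrier is familiar in reliability testing~\cite{butler}. A good planner can undo several mistakes, so one might expect crashes to be far rarer than mistakes. However, a rare mistake can lead to states that were never seen in training, where further mistakes are certain. There may be far too many such states to visit them all.

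We propose CLEAR (Crash-free Learning by Error Amplification and Recovery). Like PLATO, it uses a teacher that sees the state, adapts to the learner, and needs neither resets nor a sensor model. Its teacher deliberately makes mistakes, up to the fastest rate at which the planner can undo them. Some are uniformly random, and the rest are copied from the learner.

We prove that this teacher is optimal in the following setting, stated fully in Section~\ref{sec:pre}. There are $A$ actions, nonzero transition probabilities are at least $1/W$, and observations are drawn afresh given the state. The planner returns with certainty to a finite nominal set, and a mistake delays its return by at most $\delta$ steps. Crashes lie a margin of order $\log N$ away. Some policy in a finite class errs with probability at most $\eta$ at every state. Define
\begin{equation}
M=\frac{(A-1)W^\delta\delta^\delta}{(\delta-1)^{\delta-1}},\quad
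\alpha=1+\frac{\delta\,D_{\mathrm{KL}}(\frac1\delta\|\eta)}{\log M},
\label{eq:alpha}
\end{equation}
where $D_{\mathrm{KL}}$ is the divergence between Bernoulli distributions. The best MTTF that a reactive policy can be guaranteed over all such systems is
\begin{equation*}
\begin{cases}
N^\alpha\ \text{up to logarithmic factors}, & 0<\eta<1/\delta,\\[2pt]
\exp\!\Big((1+o(1))\dfrac{\log^2N}{2\log M}\Big), & \eta=0.
\end{cases}
\end{equation*}
For example, a deterministic system with three actions, $\delta=2$ and $1\%$ error has $\alpha\approx2.55$. At $\eta=1/\delta$ there are systems in which every reactive policy fails quickly, so the linear barrier is broken over the whole range of $\eta$ in which reliability can be guaranteed. We also show that purely on-policy teachers remain at the linear rate, and that fixed noise injection has an exponent tending to zero as $A$ grows, for each $\eta>0$.

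\section{Related Work}

DAgger~\cite{dagger} and PLATO~\cite{plato} bound the learner's excess cost by its imitation error and a recoverability constant. For deterministic experts, excess cost of order $1/N$ is minimax optimal even with interaction, both in finite systems~\cite{rajaraman} and for general policy classes~\cite{foster}. Recent work identifies benefits of interaction for noisy experts~\cite{sriraman} and under weaker representation assumptions~\cite{viano}. Plaut et al.~\cite{plaut} obtain sublinear regret without resets by asking a mentor for help. These results concern expected cost or closeness to the expert. They do not use a safety margin to make crashes rarer than mistakes.

Perturbing the teacher is an established practice. DART~\cite{dart} fits injected noise to the learner's error, and SAFE-GIL~\cite{safegil} injects adversarial disturbances and reports fewer collisions. Zhang et al.~\cite{zhang} prove that noise injection prevents compounding error in smooth systems. Our teacher for $\eta=0$ is a form of noise injection, and the contribution there is its rate and the matching lower bound.

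Much stronger reliability is available when the state space can be covered. Dense sampling and smoothness assumptions give uniform guarantees for perception-based control~\cite{dean,cosner}. P\u{a}s\u{a}reanu et al.~\cite{pasareanu} analyze finite closed-loop models built from confusion matrices. Cheng and Weare~\cite{cheng} show that exponentially long passage times of suitable finite chains can be estimated with relative asymptotic variance polynomial in the number of states. In our setting the sensor need not be smooth, and the number of states can exceed the training time. We know of no earlier determination of the optimal MTTF in this regime.

Our proofs use several classical ideas: importance sampling by tilting~\cite{siegmund}, defensive mixtures~\cite{hesterberg}, a growing set of well-visited states~\cite{kearns}, learning from counterexamples~\cite{angluin}, and exponential weights~\cite{cbl}.

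\section{Preliminaries and Overview}
\label{sec:pre}

The system has states $\bx$ in an arbitrary set and actions $\bu\in\Z_A$, where $A\ge2$. At each step, an observation $\bo$ and the planner's action $\by$ are drawn from an unknown law $O(\bo,\by|\bx)$, independently of the past given $\bx$. We call $O$ the \emph{sensor}. Executing $\bu$ produces the \emph{deviation} $a=\bu-\by\in\Z_A$, and the next state has law $p(\cdot|\bx,a)$. A step with $a\ne0$ is a \emph{mistake}. An ordinary Markov decision process with a deterministic planner is the case $\by=\pi^*(\bx)$. A random $\by$ also allows transient effects, such as a gust that the planner measures and cancels.

During training, $\bx$, $\bo$ and $\by$ are visible before acting. The learned policy is \emph{reactive}: it is a conditional distribution $\pi(\bu|\bo)$. We write $q_\pi(a|\bx)$ for the law of its deviation, and $\mttf(\pi)$ for the expected time until it reaches a crash state. We make three assumptions, each imposed at the states that are not crashes.

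\textbf{(A1) Discrete disturbances}: Each $p(\cdot|\bx,a)$ is discrete, and its nonzero probabilities are at least $1/W$ for an integer $W\ge1$. Deterministic systems have $W=1$.

\textbf{(A2) Recovery}: There are an integer $\delta\ge2$ and a function $V$ with values in $\{0,1,2,\dots\}$ such that every possible transition satisfies
\begin{equation*}
V(\bx')\le
\begin{cases}
\max\{V(\bx)-1,0\}, & a=0,\\
V(\bx)+\delta-1, & a\ne0.
\end{cases}
\end{equation*}
Crash states have $V\ge K$, and we call $K$ the \emph{margin}. The \emph{nominal set} $\{V=0\}$ has $S$ states and contains the initial state. Following the planner leads from any nominal state to any other within $D$ expected steps.

\textbf{(A3) Policy class}: A given finite class $\Pi$ of maps from observations to actions contains a policy $\bar\pi$ with $q_{\bar\pi}(0|\bx)\ge1-\eta$ at every state, where $0\le\eta<1/\delta$.

If $V$ is viewed as the planner's cost-to-go, (A2) is the bounded cost-to-go difference of~\cite{dagger,plato}, required for every transition instead of in expectation. Our algorithms use the numerical parameters and the nominal set. They do not use $p$, $O$ or the values of $V$. Throughout, $C$ denotes a constant depending only on $A,\delta,W,\eta$, which may change between occurrences. Logarithms are natural.

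An \emph{excursion} starts at a nominal state, its \emph{root}, and ends at the next nominal state or crash. A \emph{node} $v$ of depth $t$ is a possible sequence of states and deviations for the first $t$ steps of an excursion that has not yet ended. Its proper prefixes are its \emph{ancestors}. If $v$ contains $j$ mistakes, then (A2) gives
\begin{equation}
0\le V(\bx_t)\le\delta j-t.
\label{eq:height}
\end{equation}
In particular, $v$ contains at most $(\delta-1)j$ correct steps. Let $P_\pi(v)$ be the probability that $\pi$ reaches $v$ from its root.

We call $\pi$ \emph{$\tau$-reliable} if an excursion from any root crashes with probability at most $1/\tau$. Such a policy has $\mttf(\pi)\ge\tau$, and it crashes within $T$ steps with probability at most $T/\tau$.

\section{Learning by Error Amplification and Recovery}

A teacher that reproduces the learner's trajectories needs about $1/P_\pi(v)$ excursions to see a node $v$. We build a teacher that needs only about $P_\pi(v)^{-1/\alpha}$. For $a\ne0$, define two distributions on deviations by
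\begin{align*}
\mu(0)&=1-\tfrac1\delta, & \mu(a)&=\tfrac1{\delta(A-1)},\\
\nu(0)&=1-\eta, & \nu(a)&=\tfrac{\eta}{A-1}.
\end{align*}
Suppose $\eta>0$ and let $s=1/\alpha\in(0,1)$. Equation~\ref{eq:alpha} is equivalent to
\begin{equation}
\frac{\mu(1)\mu(0)^{\delta-1}}{W^\delta}=M^{-1},\quad
\frac{\nu(1)\nu(0)^{\delta-1}}{W^\delta}=M^{-\alpha}.
\label{eq:balance}
\end{equation}
Given an estimate $q$ of the learner's deviation law, the teacher draws $a$ from
\begin{equation}
m[q](a)=\frac{s}{\delta\eta}\,q(a)+(1-s)\mu(a),\qquad a\ne0,
\label{eq:teacher}
\end{equation}
with the remaining mass on $a=0$, and executes $\by+a$. When $q$ has error $\eta$, the teacher errs at rate exactly $1/\delta$, and a fraction $s$ of its mistakes are copied from the learner.

\subsection{Algorithm Description}

Algorithm~\ref{alg} alternates between auditing the current policy and updating it. Given a target $\tau\ge3$ and a confidence parameter $\beta\in(0,1)$, set
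\begin{gather*}
d=1+\log|\Pi|,\quad L=\log(Sd\tau/\beta),\quad n=\lceil2\tau^{s}\rceil,\\
H_0=\lceil C_1L\rceil,\quad \epsilon=1/(C_2H_0),\quad k=\lceil C_3L/\epsilon^2\rceil,\\
H=H_0+\lceil C_4H_0\rceil,\quad R=\lceil d/\epsilon^2\rceil.
\end{gather*}
The constants $C_1,\dots,C_4$ depend only on $A,\delta,W,\eta$ and are chosen sufficiently large, in that order. An audit from a given root has two stages. Between excursions, the planner returns the system to that root.

\begin{algorithm}[t]
\caption{CLEAR}
\label{alg}
\begin{algorithmic}[1]
\STATE Start with uniform weights on $\Pi$
\FOR{$i=1$ \textbf{to} $R$}
\STATE Let $\pi$ be the weighted mixture, redrawn at every step
\STATE Audit $\pi$ from each root until a counterexample appears
\STATE If none appears, stop and return $\pi$
\STATE Let $\ell_i(\pi')$ be the fraction of pairs $(\bo,\by)$ in the counterexample with $\pi'(\bo)\ne\by$
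\STATE Multiply the weight of each $\pi'\in\Pi$ by $e^{-4\epsilon\ell_i(\pi')}$
\ENDFOR
\STATE Report failure
\end{algorithmic}
\end{algorithm}

\textbf{Charting}: Initially no node is \emph{charted}. For each $t=0,\dots,H_0-1$, run $2kn$ excursions. At a charted node $v$, the teacher draws its deviation from $m[\hat q_v]$. At the first uncharted node, it records $(\bo,\by)$ and hands control to the planner. Then, for each node $v$ of depth $t$ with at least $k$ records, let $\hat q_v(a)$ be the average of $\pi(\by+a|\bo)$ over the first $k$ of them. If $1-\hat q_v(0)>\eta+2\epsilon$, these $k$ pairs are a counterexample. Otherwise $v$ becomes charted.

\textbf{Testing}: Run $2kn$ more excursions. The teacher acts as before at charted nodes. From the first uncharted node onward it executes the learner's actions, until the excursion ends or reaches a node of depth $H$. In the latter case we say that the excursion \emph{survives}. The planner then takes over, and the pairs seen at depths $H_0,\dots,H-1$ are a counterexample.

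\subsection{Relationship to previous work}

PLATO's teacher minimizes cost-to-go plus a KL-divergence to the learner. It therefore reweights the learner's actions toward safety, which suppresses the sequences of mistakes that precede a crash. Equation~\ref{eq:teacher} promotes those sequences, and safety comes from the depth limit $H$. Unlike PLATO, CLEAR does execute the learner's actions, but only where recovery is certain.

We call a teacher \emph{on-policy} if it does not reset and always executes either $\by$ or $\pi'(\bo)$ for some $\pi'\in\Pi$. When the learner is a mixture over $\Pi$, this covers supervised learning, DAgger, takeover rules, and PLATO's objective, since a finite KL-divergence confines the teacher to the learner's support. It does not cover added exploration noise. We call a teacher \emph{non-adaptive} if it chooses deviations and resets using only past states, past deviations and its own randomness. This covers any fixed noise added to the planner. Table~\ref{tab} compares the resulting rates.

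\begin{table}[t]
\centering
\begin{tabular}{|c|c|}
\hline
teacher & worst-case MTTF exponent\\
\hline
on-policy & at most $1$\\
non-adaptive & at most $\log(4W^\delta/\eta)/\log M$\\
any, even with resets & at most $\alpha$\\
\hline\hline
CLEAR & $\alpha$\\
\hline
\end{tabular}
\caption{Growth of MTTF with training time under (A1)--(A3), for $0<\eta<1/\delta$ and a sufficiently large logarithmic margin.}
\label{tab}
\end{table}

\section{Theoretical Analysis}

We first compare the teacher's path probabilities with the learner's. Let $\PT(v)$ be the probability that the teacher reaches $v$, and let $c_0=(1-s)\mu(1)$.

\begin{lemma}
\label{lem:power}
There is a constant $C_0$ such that the following holds for $\epsilon\le1/(2C_0)$. Suppose that at each ancestor of a node $v$ of depth $t$, the teacher uses $m[\hat q]$, where $\|\hat q-q_\pi\|_\infty\le\epsilon$ and $1-\hat q(0)\le\eta+2\epsilon$ at that ancestor. Then each $m[\hat q]$ is a distribution with entries at least $c_0/2$, and
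\begin{equation*}
\PT(v)\ge(1-C_0\epsilon)^t\,P_\pi(v)^s.
\end{equation*}
\end{lemma}

\pf Let $q$ be a distribution with error $\zeta=1-q(0)\le\eta$. We claim that
\begin{equation}
m[q](a)\ge\mu(a)\big(q(a)/\nu(a)\big)^s\quad\text{for all }a.
\label{eq:step}
\end{equation}
For $a\ne0$ we have $m[q](a)=\mu(a)(1-s+sq(a)/\nu(a))$, and the claim follows from $z^s\le1-s+sz$. For $a=0$, we use $1/(\delta\eta)\ge1\ge\mu(0)/(1-\eta)$ to obtain
\begin{equation*}
m[q](0)=\mu(0)+\frac{s(\eta-\zeta)}{\delta\eta}\ge\mu(0)\Big(1+\frac{s(\eta-\zeta)}{1-\eta}\Big),
\end{equation*}
and the same inequality applies. All entries of $m[q]$ are at least $c_0$.

A nonzero transition probability $r$ satisfies $r\ge r^sW^{s-1}$ by (A1). Hence
\begin{equation*}
r\,m[q](a)\ge\kappa_a\,(r\,q(a))^s,\qquad \kappa_a=\frac{\mu(a)/W}{(\nu(a)/W)^s}.
\end{equation*}
We have $\kappa_0\le1$ because $\mu(0)<\nu(0)$, and $\kappa_1\kappa_0^{\delta-1}=1$ by Equation~\ref{eq:balance}. A node with $j$ mistakes has at most $(\delta-1)j$ correct steps. The product of the factors $\kappa_a$ along it is therefore at least one, which proves the lemma for $\epsilon=0$.

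In general $q_\pi$ has error at most $\eta+3\epsilon$. If this error exceeds $\eta$, scale the mistake probabilities down to total $\eta$ and move the excess to $a=0$. The resulting $q$ satisfies $q\ge(1-3\epsilon/\eta)q_\pi$ and $\|q-\hat q\|_\infty\le4\epsilon$. Since $m$ is affine and $m[q]\ge c_0$, we get $m[\hat q]\ge(1-C\epsilon)m[q]$. Each step of the previous argument thus loses at most a factor $1-C_0\epsilon$. \done

For small $\epsilon$, the condition $1-\hat q(0)\le\eta+2\epsilon$ alone makes $m[\hat q]$ a distribution, so the algorithm is well defined on every run.

\begin{theorem}
\label{thm:upper}
Assume (A1)--(A3) with $0<\eta<1/\delta$ and $K\ge CL$. Then CLEAR never crashes, uses no resets, and runs for at most
\begin{equation*}
C\,S(D+L)\,d\,L^6\,\tau^{1/\alpha}
\end{equation*}
expected steps. With probability at least $1-\beta$, it returns a $\tau$-reliable policy. Even without (A3), the probability that it returns a policy that is not $\tau$-reliable is at most $\beta$.
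\end{theorem}

\pf The planner takes over by depth $H$, so $V\le(\delta-1)H<K$ throughout training. Each excursion lasts at most $\delta H$ steps, and reaching the next root takes at most $D$ more in expectation. There are at most $2RS(H_0+1)kn\le CSdL^6\tau^s$ excursions. This proves the claims about safety and time.

\textbf{Concentration}: Let $g=1/\delta-\eta$. With probability at least $1-\beta$, the following statements hold in every audit.
\begin{enumerate}
\item Every $\hat q_v$ is within $\epsilon$ of $q_\pi$ in each coordinate, and $\bar\pi$ errs on at most a fraction $\eta+\epsilon$ of the $k$ pairs used to compute it.
\item In charting phase $t$, every node of depth $t$ with charted ancestors and $\PT(v)\ge1/n$ receives at least $k$ records.
\item If a test excursion survives with probability more than $1/n$, then some test excursion survives.
\item In every surviving test excursion, consider depths $H_0,\dots,H-1$. There $\bar\pi$ errs on at most a fraction $\eta+g/4$ of the pairs. The fraction of mistakes executed exceeds the average of $1-\pi(\by|\bo)$ by at most $g/4$.
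\end{enumerate}
To see this, condition on the history before the phase in question. Given which nodes are reached, the records at a node are independent draws from the sensor. By Hoeffding's inequality, statement 1 fails with probability at most $(2A+1)e^{-2k\epsilon^2}$ for each of at most $2n$ nodes per phase. By the Chernoff bound, statement 2 fails with probability at most $e^{-k/4}$ for each of at most $n$ nodes per phase. Statement 3 fails with probability at most $e^{-2k}$ per test. For statement 4, apply the Azuma--Hoeffding inequality, setting increments to zero once the excursion ends. It fails with probability at most $2e^{-g^2(H-H_0)/8}$ per test excursion. Since $RSH_0n\le CL^3\beta e^L$, a union bound suffices when $C_3$ and then $C_4$ are large. We assume statements 1--4 from now on.

\textbf{An accepted policy is reliable}: Suppose $\pi$ passes the audit from some root. Let $\mathcal F$ be the set of uncharted nodes whose ancestors are all charted. Every $v\in\mathcal F$ has $\PT(v)<1/n$. For depth less than $H_0$ this is statement 2. For depth $H_0$, each deviation has teacher probability at most $1-c_0/2$, and $(1-c_0/2)^{H_0}<1/n$ for large $C_1$. For large $C_2$, Lemma~\ref{lem:power} also gives $P_\pi(v)\le(2\PT(v))^\alpha$ on $\mathcal F$.

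Let $G(v)$ be the probability that $\pi$, started at $v$, reaches a node of depth $H$. The crash probability $\rho$ of one excursion satisfies
\begin{subequations}
\begin{align}
\rho&\le\sum_{v\in\mathcal F}P_\pi(v)G(v)\label{eq:a}\\
&\le2^\alpha n^{1-\alpha}\sum_{v\in\mathcal F}\PT(v)G(v)\label{eq:b}\\
&\le(2/n)^\alpha\le1/\tau.\label{eq:c}
\end{align}
\end{subequations}
Equation~\ref{eq:a} holds because an excursion that crashes must pass through $\mathcal F$ and reach depth $H$. Equation~\ref{eq:b} combines the two bounds on $\mathcal F$. The sum in it is the survival probability of a test excursion, so statement 3 gives Equation~\ref{eq:c}. This part of the proof does not involve $\bar\pi$, and so does not need (A3).

\textbf{Some policy is accepted}: Extend $\ell_i$ linearly to mixtures. We claim that every counterexample satisfies $\ell_i(\pi)-\ell_i(\bar\pi)\ge\epsilon$. For a counterexample found in charting, this follows from statement 1.

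A surviving excursion has at least $H/\delta$ mistakes by Equation~\ref{eq:height}, and at most $H_0$ of them occur before depth $H_0$. For large $C_4$, at least a fraction $1/\delta-g/4$ of the remaining $H-H_0$ steps are therefore mistakes. Statement 4 gives $\ell_i(\pi)\ge1/\delta-g/2$ and $\ell_i(\bar\pi)\le1/\delta-3g/4$. The difference is at least $g/4$, which is at least $\epsilon$ for large $C_2$.

Exponential weights with rate $\gamma$ has regret at most $\log|\Pi|/\gamma+\gamma R/8$ on any $R$ losses in $[0,1]$~\cite[Theorem 2.2]{cbl}. If all $R$ rounds gave counterexamples, then
\begin{equation*}
\epsilon R\le\frac{\log|\Pi|}{4\epsilon}+\frac{\epsilon R}{2},
\end{equation*}
which contradicts $R\ge d/\epsilon^2$. \done

When $\eta=0$, only the uniform part of Equation~\ref{eq:teacher} is needed, and one round of supervised learning suffices. Let $J=\lceil\sqrt{2\log\tau/\log M}\,\rceil$. From each root, run
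\begin{equation*}
n_0=\big\lceil\delta JM^J\log(S|\Pi|/\beta)\big\rceil
\end{equation*}
excursions. For up to $\delta J$ steps of each, record $(\bo,\by)$ and draw the deviation from $\mu$. Then follow the planner. Return any $\pi\in\Pi$ that agrees with all the records.

\begin{theorem}
\label{thm:zero}
Assume (A1)--(A3) with $\eta=0$ and $K\ge\delta^2J$. This procedure never crashes, uses no resets, and runs for at most
\begin{equation*}
C\,S(D+L)\,d\,L^2\exp\!\big(\sqrt{2\log M\log\tau}\,\big)
\end{equation*}
expected steps. With probability at least $1-\beta$, it returns a $\tau$-reliable policy.
\end{theorem}

\pf During training $V\le(\delta-1)\delta J<K$, and the expected time is at most $Sn_0(D+\delta^2J)$. The policy $\bar\pi$ agrees with all records almost surely.

Fix a root and $\pi\in\Pi$. Let $e(v)$ be the mistake probability of $\pi$ at $v$, and let $E=\sum_v\PT(v)e(v)$, summed over nodes of depth less than $\delta J$. An excursion yields at most $\delta J$ records, so it yields a disagreement with probability at least $E/(\delta J)$. If $E>M^{-J}$, then $\pi$ agrees with all records with probability at most $\beta/(S|\Pi|)$. With probability at least $1-\beta$, the returned policy therefore has $E\le M^{-J}$ at every root.

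By Equation~\ref{eq:height} and the first identity in Equation~\ref{eq:balance}, a node with $j<J$ mistakes has depth less than $\delta J$ and $\PT(v)\ge M^{-j}$. The sum of $e(v)$ over all nodes with $j$ mistakes is thus at most $M^{j-J}$. This sum bounds the probability of another mistake in the excursion, given the history up to the $j$th. A crash requires at least $J$ mistakes, so its probability is at most
\begin{equation*}
\prod_{j=0}^{J-1}M^{j-J}=M^{-J(J+1)/2}\le1/\tau.\tag*{$\square$}
\end{equation*}

\section{Lower Bounds}

We now compare all teachers on one system. It has $S=1$ and $D=0$, so the time bounds above hold on every run. A \emph{procedure} sees $N$ pairs $(\bo,\by)$ and outputs any reactive policy, possibly randomized and outside $\Pi$. Unless stated otherwise, it knows the dynamics and may reset to any state before each pair.

\textbf{The system}: A state is a word with letters $(a,w)\in\Z_A\times\{1,\dots,W\}$. Its height $V$ is the sum of $\delta\one[a\ne0]-1$ over its letters. The only nominal state is the empty word. Deviation $a$ appends $(a,w)$ with $w$ uniform. The state returns to the empty word if the new height is at most $0$, and crashes if it is at least $K\ge\delta$. Assumptions (A1) and (A2) hold, and the states that are not crashes are exactly the nodes.

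We count nodes with the cycle lemma~\cite{cycle}. A sequence of $t$ integers with positive sum has a cyclic shift whose partial sums are all positive. If the sum is zero, some shift has nonnegative partial sums. In either case, at least a fraction $1/t$ of the orderings of a multiset have the stated property.

\textbf{The sensors and the class}: The action $\by$ is uniform at every state. A \emph{familiar} observation is $(0,\by+\xi)$, where $\xi$ is independent noise whose law may depend on the state. An \emph{unfamiliar} observation is $(i,\by+\theta_i)$, where $i$ is uniform on $\{1,\dots,I\}$ and $\theta\in\Z_A^I$ is hidden. The class $\Pi$ consists of the policies
\begin{equation*}
\pi_\theta(0,z)=z,\qquad\pi_\theta(i,z)=z-\theta_i.
\end{equation*}
Assumption (A3) holds whenever $\Pr(\xi\ne0)\le\eta$ at every state. A \emph{trap} consists of a nonempty word and all its extensions. It emits only unfamiliar observations.

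For a reactive policy, let $\sigma_i$ be the law of $\bu-z$ on input $(i,z)$ with $z$ uniform. On familiar observations, the deviation law is the convolution of $\sigma_0$ with the law of $\xi$. On unfamiliar ones it is $q^\star(a)=\frac1I\sum_{i=1}^I\sigma_i(a-\theta_i)$. We call the policy \emph{confused} if
\begin{equation*}
q^\star(a)\ge\frac1{2(A-1)}\quad\text{for all }a\ne0.
\end{equation*}
We fix $I$, depending only on $A$, so that every fixed policy is confused with probability at least $1/2$ over uniform $\theta$. For $A=2$ this holds by symmetry. For $A\ge3$ it follows from Hoeffding's inequality, since the terms of $q^\star(a)$ are independent with mean $1/A>1/(2(A-1))$.

\begin{lemma}
\label{lem:walk}
(a) A policy with mistake probability at least $1/\delta$ at every state has $\mttf\le8K^2$.

(b) Suppose a confused policy has the same deviation law at all states outside the traps, except possibly along one path from the root of length at most $K$. If an excursion enters a trap with probability $\rho$, then $\mttf\le CK^3/\rho$.
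\end{lemma}

\pf We always have $V<2K$. Where the mistake probability is at least $1/\delta$, the height has nonnegative drift and $V^2$ grows by at least $1/2$ per step in expectation. Optional stopping gives (a).

At other states away from the root, $(K-V)^2$ grows by at least $1$ per step in expectation. In (b), an excursion has at most three stages: on the path, off the path, and in a trap. Each therefore lasts at most $CK^2$ expected steps. In a trap the mistake probability is at least $1/2$, so $V$ is a submartingale started at height at least $1$. It reaches $K$ before $0$ with probability at least $1/(2K)$. By Wald's identity, the MTTF is the mean length of an excursion divided by its crash probability. \done

The next lemma shows that no reactive policy can confine its likely excursions to a small set of nodes.

\begin{lemma}
\label{lem:count}
Let $0<\eta<1/\delta$, and suppose all observations are familiar with $\xi\sim\nu$. For every sufficiently large $n'$, every $K\ge C\log n'$, and every reactive $\pi$, there are at least $n'$ nodes of depth between $1$ and $C\log n'$ with
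\begin{equation*}
P_\pi(v)\ge(n')^{-\alpha}(\log n')^{-C}.
\end{equation*}
\end{lemma}

\pf The deviation law is $q=\sigma_0*\nu$, whose entries lie in $[\nu(1),\nu(0)]$. For $z\ge1$ define
\begin{equation*}
Z(q,z)=W\sum_a\big(q(a)/W\big)^s\,z^{\one[a\ne0]-1/\delta}.
\end{equation*}
This is concave in $\sigma_0$, so it is smallest at a point mass. Among point masses it is smallest at $0$, which pairs the largest entry of $\nu$ with the smallest power of $z$. Thus $Z(q,z)\ge Z(\nu,z)$. With $\kappa_a$ as in Lemma~\ref{lem:power}, the weighted AM--GM inequality gives
\begin{align*}
Z(\nu,z)&=\sum_a\mu(a)\,\kappa_a^{-1}z^{\one[a\ne0]-1/\delta}\\
&\ge\big(\kappa_1\kappa_0^{\delta-1}\big)^{-1/\delta}=1.
\end{align*}

Let $\phi(a)\propto q(a)^sz^{\one[a\ne0]}$ be a distribution, where $z\ge1$ is the smallest value for which $\phi(0)\le1-1/\delta$. Then either $z=1$ or $\phi(0)=1-1/\delta$. Define
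\begin{equation*}
h=\sum_a\phi(a)\log\frac{W}{\phi(a)},\qquad c=\sum_a\phi(a)\log\frac{W}{q(a)}.
\end{equation*}
Substituting for $\phi$, the term in $\log z$ vanishes, and we obtain $h=sc+\log Z(q,z)\ge sc$. In particular $s\log\frac1{1-\eta}\le h\le\log(AW)$.

For a length $t$, choose counts $t_a=t\phi(a)+O(1)$ that sum to $t$, with $t_0<(1-1/\delta)t$. Words with these counts have positive height. By Stirling's formula and the cycle lemma, at least $e^{th}t^{-C}$ of them are nodes, provided $\delta t<K$. Each has probability at least $e^{-tc}/C\ge e^{-\alpha th}/C$. Taking $t=\lceil(\log n'+C'\log\log n')/h\rceil$ for a large constant $C'$ proves the lemma. \done

We can now show that both upper bounds are optimal.

\begin{theorem}
\label{thm:lower}
Fix $A,\delta,W$ and $0\le\eta<1/\delta$. Let $N$ be sufficiently large and $K\ge C\log N$. For every procedure there is a sensor satisfying (A3) such that, with probability at least $1/3$, the output has
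\begin{equation*}
\mttf\le
\begin{cases}
K^3N^\alpha(\log N)^C, & \eta>0,\\[2pt]
K^3\exp\!\Big((1+o(1))\dfrac{\log^2N}{2\log M}\Big), & \eta=0.
\end{cases}
\end{equation*}
\end{theorem}

\pf It suffices to prove the claim for a random sensor, with $\theta$ uniform. We couple the actual run with a \emph{reference run} in which all observations are familiar. The two agree until the first unfamiliar observation. The reference output $\pi$ is independent of $\theta$ and of the placement of unfamiliar observations.

\textbf{The case $\eta>0$}: Take $\xi\sim\nu$ and $t^*=\lceil C'\log N\rceil$ for a large constant $C'$. Mark each node of depth $1,\dots,t^*$ independently with probability $1/(10Nt^*)$, and start a trap at every marked node.

The states visited by the reference run have at most $Nt^*$ prefixes that could be marked. The two runs therefore agree with probability at least $0.9$. Apply Lemma~\ref{lem:count} to $\pi$ with $n'=30Nt^*$. The resulting nodes have depth at most $t^*$, and one of them is marked with probability at least $1-e^{-3}>0.95$. Both events hold with probability at least $0.85$. Given them, $\pi$ is confused with probability at least $1/2$.

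An excursion evolves as under the reference sensor until it enters a trap. It thus enters one with probability at least $(n')^{-\alpha}(\log n')^{-C}$, and Lemma~\ref{lem:walk}(b) gives the bound.

\textbf{The case $\eta=0$}: Take $\xi=0$. A \emph{block} is a word of length $\delta b$ with $b$ mistakes whose prefixes all have nonnegative height. By Stirling's formula and the cycle lemma, the number $B$ of blocks satisfies $\log B=b\log M+O(\log b)$. Choose the smallest $b$ with $B^b\ge10N$, so that $b^2\log M=(1+o(1))\log N$.

Form a hidden path from the letter $(1,1)$ followed by $b$ independent uniform blocks, and start a trap at its end. The root emits an unfamiliar observation with probability $B^{-b}$. Each state from which the path makes a mistake in block $l$ emits one with probability $B^{l-1-b}$. All other observations outside the trap are familiar.

The depth of a state determines which block it could belong to. It lies on the path in block $l$ with probability at most $B^{-(l-1)}$, and in the trap with probability at most $B^{-b}$. Each step of the reference run therefore breaks the coupling with probability at most $B^{-b}$. With probability at least $0.45$, the runs agree and $\pi$ is confused.

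If $\sigma_0(0)\le1/2$, Lemma~\ref{lem:walk}(a) applies. Otherwise $\pi$ follows each correct step of the path with probability at least $1/(2W)$. It follows each mistake with probability at least $1/(2AW)$ times the probability of an unfamiliar observation there. It thus enters the trap with probability at least
\begin{equation*}
C^{-b^2}B^{-b-b^2(b+1)/2}=\exp\!\Big(-(1+o(1))\frac{b^4\log M}{2}\Big).
\end{equation*}
Lemma~\ref{lem:walk}(b) and the choice of $b$ complete the proof. \done

For fixed $S$, $D$ and $|\Pi|$, Theorems~\ref{thm:upper}, \ref{thm:zero} and~\ref{thm:lower} give the rates in the introduction for every polylogarithmic margin $K\ge C\log N$. The condition $\eta<1/\delta$ is also sharp. If $\eta=1/\delta$ and all observations are familiar with $\xi\sim\nu$, then every reactive policy errs with probability at least $1/\delta$, and its MTTF is at most $8K^2$.

Finally, we consider the two restricted kinds of teacher.

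\begin{theorem}
\label{thm:sep}
Let $N$ and $K$ be as in Theorem~\ref{thm:lower}. For every procedure of the following kinds, there is a sensor satisfying (A3) for which the stated bound holds with probability at least $1/3$.

(a) With an on-policy teacher, $\mttf\le CK^3N$, even if $\eta=0$.

(b) With a non-adaptive teacher and $\eta>0$,
\begin{equation*}
\mttf\le K^3N^{\alpha_0}(\log N)^C,\qquad\alpha_0=\frac{\log(4W^\delta/\eta)}{\log M}.
\end{equation*}
Here $\alpha_0<\alpha$ for $A\ge5$, and $\alpha_0\to0$ as $A\to\infty$.
\end{theorem}

\pf Again take $\theta$ uniform. For (a), let $\xi=0$, let the root emit an unfamiliar observation with probability $1/(10N)$, and place every other node in a trap. The planner and all policies in $\Pi$ agree on familiar observations. With probability at least $0.9$, training therefore stays at the root and reveals nothing about $\theta$. The output is then confused with probability at least $1/2$. A confused policy enters a trap with probability at least $1/(20N)$, and Lemma~\ref{lem:walk}(b) applies.

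For (b), start a trap at a uniformly chosen node of length $\delta j-1$ with $j$ mistakes. By the cycle lemma there are at least $M^j/(Cj^2)$ such nodes. Take the smallest $j$ for which this bound is at least $10N$, so that $M^j\le CN\log^2N$. Wherever the path to the trap takes a deviation $a\ne0$, let $\xi=a$ with probability $\eta$. In all other cases let $\xi=0$.

The states visited in training are independent of the sensor, so they avoid the trap with probability at least $0.9$. The output is then independent of $\theta$ and confused with probability at least $1/2$. If $\sigma_0(0)\ge1-1/\delta$, it follows the path with probability at least
\begin{equation*}
\eta^j\big((1-1/\delta)/W\big)^{\delta j}\ge\big(\eta/(4W^\delta)\big)^j=M^{-\alpha_0j},
\end{equation*}
and Lemma~\ref{lem:walk}(b) applies. Otherwise it errs with probability at least $1/\delta$ everywhere. Indeed, at a noisy state it is correct with probability at most $(1-\eta)\sigma_0(0)+\eta(1-\sigma_0(0))\le1-1/\delta$. Lemma~\ref{lem:walk}(a) then applies. The comparison of exponents follows from $M^{\alpha-\alpha_0}=(A-1)/(4(1-\eta)^{\delta-1})$. \done

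\section{Discussion}

We have determined how fast the MTTF of a reactive policy can grow with training time in the worst case over recoverable systems. The growth is superlinear for every error level below the recovery rate $1/\delta$, and superpolynomial when the class can imitate the planner exactly. Safe training costs nothing in the exponent: a teacher that never crashes or resets matches procedures that know the dynamics and can jump to any state. The results support PLATO's premise that a teacher should adapt to its learner. They also show that, for reliability, the teacher should rehearse sequences of the learner's mistakes that the learner itself would rarely produce.

The assumptions limit the scope of these conclusions. The exponent $\alpha$ tends to $1$ as $A$ or $W$ grows, and our theorems do not cover continuous actions or Gaussian process noise. Recovery must be certain, and any persistent sensor condition must be part of the observed state. We have not optimized the logarithmic factors or determined the optimal dependence on $|\Pi|$, and the weight update takes time linear in $|\Pi|$. A natural next step is to find which smoothness assumptions on the sensor give a similar law for continuous systems.

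\end{document}
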